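# Testing Forecast Accuracy with the Extremal Consistent Loss Functions: A Short Proof of the Asymptotic Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen and Yen (2017) test whether a forecast of an expectile or a quantile is at least as accurate as its competitors under every consistent loss function. Their main theorem gives the null limit of the test statistic for strongly mixing data. We give a short proof that uses no empirical process limit theorem and no bracketing maximal inequality. It rests on one observation: for nonnegative summands, the negative part of the centered and normalized sum has a bounded fourth moment, even if the summands have only $2+\delta$ moments. An extremal loss is a difference of two monotone functions of its parameter, so this one-sided bound is enough for dyadic chaining. The proof treats expectiles and quantiles together, allows an unbounded parameter set, and needs weaker assumptions than the original. The same bound also justifies the stationary bootstrap for the test.

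## 1 Introduction

Two loss functions that are consistent for the same functional can rank two forecasts differently. For expectiles and quantiles, Ehm et al. (2016) represent the consistent loss functions as mixtures of extremal ones, which are indexed by a real parameter $\theta$. A ranking that holds for every $\theta$ therefore holds for the whole class. Yen and Yen (2017) test for such a ranking with the supremum over $\theta$ of the average loss difference. Their Theorem 1 gives its null limit, and their Theorem 2 concerns bootstrap critical values.

The difficulty in both theorems is uniformity in $\theta$. The losses jump as $\theta$ varies, and for expectiles the jumps may have little more than two moments. The mixing coefficients need only decay polynomially. Yen and Yen estimate the increments of the two types of loss separately. They then refer to the chaining proof of Hansen (1996) and the comparison of pairs of Andrews and Pollard (1994) to complete the argument.

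In this paper we replace all of these steps by two short lemmas. A two-sided fourth moment bound for an increment of an empirical process contains a remainder that depends on the sample size. Because of it, the usual chaining must stop at a scale chosen from the sample size, and truncation errors must be tracked along the chain. Lemma 1 shows that the *negative part* of a monotone increment obeys a bound with no remainder. Lemma 2 then runs Kolmogorov's chaining through all scales. Chaining from the left bounds the process from below, and chaining from the right bounds it from above. For the main theorem, the only facts about dependent data that we quote are a covariance inequality and the scalar central limit theorem.

Another route is through general limit theorems for strongly mixing data. Andrews and Pollard (1994) treat bounded classes of functions, and Ben Hariz (2005) and Mohr (2020) treat unbounded ones. Dedecker et al. (2026) allow much larger classes but require geometric mixing. Applying such a theorem moves the chaining into its proof, whereas here the chaining is written out in full. Ehm and Krüger (2018) and Barendse and Patton (2022) study related forecast comparisons under different assumptions.

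Several of our ingredients are old. Cutting a fourth moment at its largest time gap, and using monotonicity between grid points, are classical; see Billingsley (1968), and for the latter also Shao and Yu (1996) and Davydov and Zitikis (2008). Ossiander (1987) truncates at a level adapted to the size of an increment. Light lower tails are familiar for sums of independent nonnegative variables (Maurer, 2003). The last step of the proof is the directional differentiation of a maximum (Shapiro, 1991), and the limit has the form found by Linton et al. (2005) for stochastic dominance. Our contribution is the remainder-free one-sided bound under mixing and its use in the chaining, which we have not seen elsewhere.

Section 2 recalls the loss functions. Section 3 states the theorems and compares them with the originals. Section 4 concludes, and the Appendix contains all proofs.

## 2 Extremal consistent loss functions

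Fix a level $\alpha\in(0,1)$. For a forecast $x$ and a realization $y$, the extremal losses of Ehm et al. (2016) for the $\alpha$-quantile and the $\alpha$-expectile can be written as
$$
L^Q_\theta(x,y)=|1\{y<x\}-\alpha|\;1\{x\wedge y\le\theta<x\vee y\},\qquad L^E_\theta(x,y)=|y-\theta|\,L^Q_\theta(x,y).
$$
We set both to zero at $\theta=\pm\infty$, so that $\theta$ ranges over the compact space $\overline{\mathbb R}=[-\infty,\infty]$. From now on $L_\theta$ denotes either loss. Put $\Lambda=1$ for quantiles and $\Lambda=|y-x|$ for expectiles.

In both cases $0\le L_\theta\le\Lambda$, and $L_\theta$ is nondecreasing on $\{\theta<x\}$ and nonincreasing on $\{\theta\ge x\}$. Hence
$$
L_\theta=U_\theta-U'_\theta,\qquad U_\theta=L_\theta1\{\theta<x\}+\Lambda1\{\theta\ge x\},\qquad U'_\theta=(\Lambda-L_\theta)1\{\theta\ge x\},\tag{1}
$$
where $U_\theta$ and $U'_\theta$ are right continuous and nondecreasing in $\theta$, and run from $0$ to $\Lambda$. Note also that $\theta\mapsto L_\theta(x,y)$ is continuous on $\overline{\mathbb R}$ except possibly at $x$ and $y$.

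## 3 Forecast accuracy tests and their asymptotic theory

### 3.1 The test statistics

Let $X_{1t},\dots,X_{Kt}$ be forecasts of $Y_{t+h}$, and let $W_t=(X_{1t},\dots,X_{Kt},Y_{t+h})$. We number the evaluation periods $t=1,\dots,n$, so $n$ is the $T_P$ of Yen and Yen. For a measurable function $f$, write $Ef=E[f(W_1)]$, $\|f\|_p=(E|f|^p)^{1/p}$ and
$$
v_n(f)=\frac1{\sqrt n}\sum_{t=1}^n\big(f(W_t)-Ef\big).
$$
The loss differences and their population and sample means are
$$
d_{kl,\theta}(W_t)=L_\theta(X_{kt},Y_{t+h})-L_\theta(X_{lt},Y_{t+h}),\qquad D_{kl}(\theta)=Ed_{kl,\theta},\qquad \hat D_{kl}(\theta)=\frac1n\sum_{t=1}^nd_{kl,\theta}(W_t).
$$
Fix a nonempty set $\Theta\subseteq\mathbb R$ and a nonempty set $\mathcal P$ of ordered pairs $(k,l)$ with $k\ne l$. For example, $\mathcal P$ may contain all pairs, or those with a given benchmark $k$. Define
$$
S=\max_{(k,l)\in\mathcal P}\sup_{\theta\in\Theta}D_{kl}(\theta),\qquad \hat S_n=\max_{(k,l)\in\mathcal P}\sup_{\theta\in\Theta}\sqrt n\,\hat D_{kl}(\theta).
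$$
The null hypothesis is $H_0:S\le0$. By right continuity the suprema can be taken over a fixed countable subset of $\Theta$, so $\hat S_n$ is measurable.

### 3.2 Properties of the test statistics

For $m\ge1$, let $a(m)$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over all $t$, all $F\in\sigma(W_j:j\le t)$ and all $F'\in\sigma(W_j:j\ge t+m)$. Put $a(0)=1$. The assumptions involve a single exponent $p\in(2,3]$.

**Assumption 1.** The sequence $\{W_t\}$ is strictly stationary, and $\sum_m a(m)^{1-2/p}<\infty$.

**Assumption 2.** In the expectile case, $\|Y_{t+h}-X_{kt}\|_p<\infty$ for each $k$.

**Assumption 3.** The distribution functions of $Y_{t+h}$ and of each $X_{kt}$ are continuous.

These follow from the assumptions of Yen and Yen. They require bounded densities, forecast errors in $L^s$ for some $s>2$, and $\sum_m a(m)^A<\infty$. Their restrictions on $A$ include $A<1/(r^2-1)$ with $r\ge2$, and $A<\varrho/(2+\varrho)$ with $2+\varrho\le s$. Thus $A<\frac13\wedge(1-\frac2s)$, and we may take $p=s\wedge3$. When $s=3$ and $a(m)\asymp m^{-c}$, for instance, their full set of restrictions needs $c>6$, while Assumption 1 needs $c>3$.

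Let $\overline\Theta$ be the closure of $\Theta$ in $\overline{\mathbb R}$, and put
$$
\mathcal K=\Big\{(k,l)\in\mathcal P:\sup_{\theta\in\Theta}D_{kl}(\theta)=0\Big\},\qquad \mathcal A_{kl}=\{\theta\in\overline\Theta:D_{kl}(\theta)=0\}.
$$

**Theorem 1.** *Let Assumptions 1 to 3 hold. There are jointly Gaussian, centered processes $g_{kl}$ with continuous paths on $\overline{\mathbb R}$ and covariances*
$$
E[g_{kl}(\theta)g_{k'l'}(\theta')]=\lim_{n\to\infty}E[v_n(d_{kl,\theta})\,v_n(d_{k'l',\theta'})]\tag{2}
$$
*such that, for both expectiles and quantiles,*
$$
\hat S_n\Rightarrow\begin{cases}\displaystyle\max_{(k,l)\in\mathcal K}\ \sup_{\theta\in\mathcal A_{kl}}g_{kl}(\theta)&\text{if }S=0,\\[2mm] -\infty&\text{if }S<0.\end{cases}
$$

Two points in the original statement deserve comment.

First, Yen and Yen take the zeros of $D_{kl}$ in $\Theta$ rather than in $\overline\Theta$. Their displayed statistic maximizes over all pairs $k\neq l$. Since $D_{lk}=-D_{kl}$, the null then forces $D_{kl}=0$ throughout $\Theta$. By continuity of $g_{kl}$, our limit equals theirs for every $\Theta$. With a fixed benchmark, the limits again agree when $\Theta$ is compact, but in general the closure is needed. For example, let $\mathcal P=\{(1,2)\}$, $\Theta=\mathbb R$ and $X_{1t}=Y_{t+h}$, with all $X_{2t}$ and $Y_{t+h}$ independent standard normal. Then $S=\hat S_n=0$, although $D_{12}$ has no real zero.

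Second, they word the stationarity and mixing condition one forecast at a time, but use it for the vector $W_t$. The joint reading is necessary. Let all $Y_{t+h}$, $X_{1t}$ and $X'_t$ be independent standard normal, and let one fair coin decide whether $X_{2t}=X_{1t}$ for all $t$ or $X_{2t}=X'_t$ for all $t$. Each sequence $(X_{kt},Y_{t+h})$ is i.i.d. and $S=0$. Yet with both ordered pairs the limit of $\hat S_n$ has mass $1/2$ at zero, which is impossible for $\sup|g_{12}|$ with $g_{12}$ Gaussian.

### 3.3 Bootstrap distributions of the test statistics

The stationary bootstrap of Politis and Romano (1994) places $W_1,\dots,W_n$ on a circle. It joins blocks with independent uniform starting points and independent geometric lengths of mean $1/\pi_n$, and stops after $n$ observations. Let $\hat D^*_{kl}$ be computed from the resample, and define
$$
\hat S_n^*=\max_{(k,l)\in\mathcal P}\sup_{\theta\in\Theta}\sqrt n\big(\hat D^*_{kl}(\theta)-\hat D_{kl}(\theta)\big),\qquad
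\tilde S_n=\max_{(k,l)\in\mathcal P}\sup_{\theta\in\Theta}\sqrt n\big(\hat D_{kl}(\theta)-D_{kl}(\theta)\big).
$$
Write $P^*$ and $E^*$ for probability and expectation given the data. Let $\hat H_M$ be the empirical distribution function of $M$ conditionally independent draws of $\hat S^*_n$. The test at level $\gamma\in(0,1)$ rejects when $\hat S_n\ge\inf\{\omega:\hat H_M(\omega)\ge1-\gamma\}$.

By Lemma 3 below, the processes $g_{kl}$ exist without Assumption 3, though they may then be discontinuous. Let $H$ be the distribution function of $G=\max_{\mathcal P}\sup_\Theta g_{kl}(\theta)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\pi_n\to0$, $n\pi_n\to\infty$ and $M\to\infty$. If $S>0$, the rejection probability tends to one. If $H$ is continuous, then*
$$
\sup_{\omega\in\mathbb R}\big|P^*(\hat S_n^*\le\omega)-P(\tilde S_n\le\omega)\big|\to0\quad\text{in probability}.
$$
*If $H$ is continuous and $D_{kl}=0$ on $\Theta$ for all $(k,l)\in\mathcal P$, the rejection probability tends to $\gamma$.*

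Yen and Yen obtain continuity of $H$ inside their proof, by taking the covariance to be nonsingular. Some such condition is needed, since with identical forecasts $\hat S_n=\hat S_n^*=0$ and the rule always rejects.

When $\mathcal P$ contains all pairs, it suffices that one $g_{kl}(\theta)$ with $\theta\in\Theta$ has positive variance. Indeed, the supremum of a bounded separable Gaussian process can have an atom only at the left end of its support (Tsirel'son, 1975). Here $G=\max\sup|g_{kl}|$ is the norm of a tight centered Gaussian element, so that end is $0$, and $P(G=0)=0$.

## 4 Conclusions

The null limit of the test follows from a one-sided fourth moment bound and the decomposition (1). For $2<p\le3$, uniformity in $\theta$ requires no more moments or mixing than Ibragimov's scalar central limit theorem. The bound is unaffected by resampling. It therefore also supplies tightness of the bootstrap process, which is needed to pass from a fixed $\theta$ to the supremum.

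## 5 Appendix

### 5.1 Some lemmas and the proof of Theorem 1

Assumption 1 is in force throughout. Put $b_m=a(m)^{1-2/p}$ and $B=\sum_{m\ge0}b_m$, and write $x_-=\max(-x,0)$. The letter $C$ denotes constants that depend only on $p$ and $B$. We use three textbook facts.

**(F1) Covariance inequality** (Davydov, 1968). Let $\xi$ be measurable for $\sigma(W_j:j\le t)$ and $\eta$ for $\sigma(W_j:j\ge t+m)$. If $u,w\in(1,\infty]$ and $1/u+1/w<1$, then
$$
|\mathrm{Cov}(\xi,\eta)|\le12\,a(m)^{1-1/u-1/w}\|\xi\|_u\|\eta\|_w.
$$
In particular, $\|v_n(f)\|_2\le C\|f\|_p$.

**(F2) Scalar central limit theorem** (Ibragimov, 1962; Hall and Heyde, 1980, Corollary 5.1). If $\|f\|_p<\infty$, then $\sigma^2(f)=\lim_n E[v_n(f)^2]$ exists and $v_n(f)\Rightarrow N(0,\sigma^2(f))$, where zero variance is allowed. By (F1), $\sigma(f)\le C\|f\|_p$.

**(F3) Criterion for weak convergence** (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6, Example 1.5.10). Say that processes $Z_n$ with bounded paths on a set $I$ have the *partition property* if, for each $\epsilon>0$, there is a finite partition $\{I_c\}$ of $I$ such that, in outer probability,
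$$
\limsup_nP\Big(\max_c\sup_{\tau,\tau'\in I_c}|Z_n(\tau)-Z_n(\tau')|>\epsilon\Big)\le\epsilon .
$$
If in addition the finite dimensional laws converge to centered Gaussian laws, then $Z_n$ converges weakly in $\ell^\infty(I)$ to a tight Gaussian process $Z$. Almost all paths of $Z$ are uniformly continuous for the pseudometric $\|Z(\tau)-Z(\tau')\|_2$.

The partition property passes to sums and differences of processes, by refining partitions. It also passes to finite unions of index sets.

**Lemma 1.** *If $f\ge0$ and $\|f\|_p<\infty$, then $\|v_n(f)_-\|_4\le C\|f\|_p$ for every $n$.*

**Proof of Lemma 1.** By scaling, assume $\|f\|_p=1$. Define $\beta$ by $\beta^{2p-2}=n$, and put $\xi_t=f(W_t)\wedge\beta-E(f\wedge\beta)$. Since $0\le f-f\wedge\beta\le\beta^{1-p}f^p$,
$$
-v_n(f)\le-v_n(f\wedge\beta)+\sqrt n\,\beta^{1-p}\le\Big|\frac1{\sqrt n}\sum_{t=1}^n\xi_t\Big|+1.\tag{3}
$$
It therefore suffices to prove
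$$
\sum_{1\le t_1\le t_2\le t_3\le t_4\le n}|E[\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}]|\le Cn^2.\tag{4}
$$

Define $q\in(4,\infty]$ by $1-4/q=3(1-2/p)$. Then $\|f\wedge\beta\|_q^4\le\beta^{4-4p/q}=\beta^{2p-2}=n$. Hence $\|\xi_t\|_q^4\le16n$, and also $\|\xi_t\|_p\le2$.

Let $m$ be the largest of the three gaps $t_{j+1}-t_j$, and cut the product in (4) into two factors at such a gap. By (F1) with exponents $q/j$ and $q/(4-j)$, and Hölder's inequality, the covariance of the two factors is at most $Cnb_m^3$ in absolute value. The product of their means vanishes unless $j=2$. In that case we apply (F1) with $u=w=p$ to each mean. Thus
$$
|E[\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}]|\le C\big(b_{t_2-t_1}b_{t_4-t_3}+nb_m^3\big).
$$
The first term in the parentheses sums to at most $n^2B^2$. At most $3n(m+1)^2$ quadruples have largest gap $m$, and $(m+1)b_m\le B$ because $b_m$ is nonincreasing. So the second term sums to at most $3n^2\sum_m(m+1)^2b_m^3\le3n^2B^3$. This proves (4). ∎

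**Lemma 2.** *Let $U_\theta$, $\theta\in\overline{\mathbb R}$, be measurable functions that are pointwise nondecreasing and right continuous in $\theta$, with $U_{-\infty}=0$ and $\|U_\infty\|_p<\infty$. Then the processes $\theta\mapsto v_n(U_\theta)$ have the partition property.*

**Proof of Lemma 2.** The case $\|U_\infty\|_p=0$ is trivial, so assume $\|U_\infty\|_p=1$. Fill the jumps of the family by adding the functions $(1-\lambda)U_{\theta-}+\lambda U_\theta$ for $0\le\lambda\le1$. The enlarged family is still totally ordered, and by dominated convergence $EU^p$ takes every value in $[0,1]$ on it. Choose members $V_u$ with $EV_u^p=u$, taking $V_0=0$ and $V_1=U_\infty$. They increase with $u$.

Call the order intervals $[V_{(c-1)2^{-j}},V_{c2^{-j}}]$, $1\le c\le2^j$, the cells of level $j$. Let $\Delta_{j,c}\ge0$ be the difference of the two ends of a cell. Since $(x-y)^p\le x^p-y^p$ for $x\ge y\ge0$, we have $\|\Delta_{j,c}\|_p\le2^{-j/p}$. Put $R_j=\max_cv_n(\Delta_{j,c})_-$ and $\delta=1/p-1/4>0$. Lemma 1 gives, for all $n$ and $j$,
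$$
ER_j\le\Big(\sum_c\|v_n(\Delta_{j,c})_-\|_4^4\Big)^{1/4}\le C2^{-j\delta}.\tag{5}
$$

Fix $m$, and assign each $\theta$ to a cell of level $m$ that contains $U_\theta$. This defines a finite partition of $\overline{\mathbb R}$. Given $\theta$, halve its cell repeatedly to obtain nested cells $[\underline V_j,\overline V_j]$ of levels $j\ge m$ that contain $U_\theta$. Each difference $\underline V_j-\underline V_{j-1}$ is zero or one of the $\Delta_{j,c}$, so $v_n(\underline V_j-\underline V_{j-1})\ge-R_j$. Also, since $U_\theta-\underline V_j\ge0$,
$$
v_n(U_\theta-\underline V_j)\ge-\sqrt n\,E(U_\theta-\underline V_j)\ge-\sqrt n\,2^{-j/p},
$$
and the right side tends to zero as $j\to\infty$ with $n$ fixed. The same two bounds hold for $\overline V_{j-1}-\overline V_j$ and $\overline V_j-U_\theta$. Telescoping from both ends gives
$$
v_n(\underline V_m)-\sum_{j>m}R_j\ \le\ v_n(U_\theta)\ \le\ v_n(\overline V_m)+\sum_{j>m}R_j.
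$$

On every set of the partition, the oscillation is therefore at most
$$
\Omega_{n,m}=\max_c|v_n(\Delta_{m,c})|+2\sum_{j>m}R_j.
$$
By (F2), each of the $2^m$ variables in the maximum has a normal limit with fourth moment at most $C2^{-4m/p}$. Apply Markov's inequality to these limits, and to the sum using (5). This yields
$$
\limsup_nP(\Omega_{n,m}>\epsilon)\le C\epsilon^{-4}2^{-4m\delta}+C\epsilon^{-1}2^{-m\delta},
$$
which is less than $\epsilon$ for large $m$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, the process $Z_n(k,l,\theta)=v_n(d_{kl,\theta})$ converges weakly in $\ell^\infty(\mathcal P\times\overline{\mathbb R})$ to a tight centered Gaussian process $g$ with covariance (2). If Assumption 3 also holds, then each $D_{kl}$ and almost all paths of each $g_{kl}$ are continuous on $\overline{\mathbb R}$.*

**Proof of Lemma 3.** By (1) and Assumption 2, $d_{kl,\theta}$ is a signed sum of four families covered by Lemma 2. So $Z_n$ has the partition property. Since $v_n$ is linear, (F2) and the Cramér–Wold device give the finite dimensional limits, and polarization gives (2). Now (F3) applies.

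Under Assumption 3, $\theta\mapsto d_{kl,\theta}(W_1)$ is almost surely continuous at any given point of $\overline{\mathbb R}$. By dominated convergence it is continuous in $L^p$, so $D_{kl}$ is continuous. Finally, $\|g_{kl}(\theta)-g_{kl}(\theta')\|_2\le C\|d_{kl,\theta}-d_{kl,\theta'}\|_p$, so the paths are continuous by (F3). ∎

**Proof of Theorem 1.** Regard $D$ as a function of $\tau=(k,l,\theta)$. Then $\hat S_n=\phi_n(Z_n)$, where
$$
\phi_n(z)=\sup_{\mathcal P\times\Theta}\,(z+\sqrt n\,D).
$$
By Lemma 3,
$$
|\hat S_n-\sqrt n\,S|\le\sup|Z_n|=O_p(1),\tag{6}
$$
which settles the case $S<0$.

Let $S=0$. On the compact set $\mathcal P\times\overline\Theta$, the continuous function $D$ is nonpositive. Its zero set there is the nonempty compact set $\mathcal A=\{(k,l,\theta):(k,l)\in\mathcal K,\ \theta\in\mathcal A_{kl}\}$.

If $z$ is continuous, then $\phi_n(z)$ is the maximum of $z+\sqrt nD$ over $\mathcal P\times\overline\Theta$, attained at some $\tau_n$. Thus
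$$
\max_{\mathcal A}z\ \le\ \phi_n(z)=z(\tau_n)+\sqrt n\,D(\tau_n)\ \le\ z(\tau_n).
$$
The first inequality forces $D(\tau_n)\to0$, so every limit point of $\tau_n$ lies in $\mathcal A$. The second then gives $\phi_n(z)\to\max_{\mathcal A}z$.

Each $\phi_n$ is 1-Lipschitz for the uniform norm. Hence $\phi_n(z_n)\to\max_{\mathcal A}z$ whenever $z_n\to z$ uniformly and $z$ is continuous. Since $g$ is tight with continuous paths, this is the hypothesis of the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1). We conclude that $\hat S_n=\phi_n(Z_n)\Rightarrow\max_{\mathcal A}g$. ∎

### 5.2 The proof of Theorem 2

We need one more scalar result.

**(F4) Bootstrap of a mean** (Politis and Romano, 1994, Theorems 1 and 2). Let Assumption 1 hold and let $\|f\|_p<\infty$. Suppose that $\sum_mm|\mathrm{Cov}(f(W_1),f(W_{1+m}))|<\infty$ and that the fourth cumulants of $\{f(W_t)\}$ are absolutely summable over the three lags. If $\pi_n\to0$ and $n\pi_n\to\infty$, then the conditional law of
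$$
v_n^*(f)=\frac1{\sqrt n}\sum_{t=1}^n\big(f(W_t^*)-f(W_t)\big)
$$
converges weakly, in probability, to $N(0,\sigma^2(f))$. When $\sigma(f)=0$, this follows from the consistency of the bootstrap variance in their Theorem 1.

**Proof of Theorem 2.**

*Step 1: the moment bounds survive resampling.* Let $N_t$ be the number of times the index $t$ is drawn. The $N_t$ are nonnegative, sum to $n$, and are independent of the data. Put
$$
w_n(f)=v_n(f)+v_n^*(f)=\frac1{\sqrt n}\sum_{t=1}^nN_t\big(f(W_t)-Ef\big).
$$
Condition on the block lengths, with the last block shortened so that they sum to $n$. A block of length $\ell$ covers $t$ at most once, with probability $\ell/n$, independently of the other blocks. So $N_t$ is a sum of independent Bernoulli variables with total mean one. Its factorial moments are at most one, and hence $EN_t^4\le1+7+6+1=15$.

By Hölder's inequality, $E[N_{t_1}N_{t_2}N_{t_3}N_{t_4}]\le15$. Inequality (3) holds for $w_n$ with $N_t\xi_t$ in place of $\xi_t$, so (4) proves Lemma 1 for $w_n$. In the same way (F1) gives $\|w_n(f)\|_2\le C\|f\|_p$, and therefore $\|v_n^*(f)\|_2\le C\|f\|_p$.

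*Step 2: scalar limits.* First let $f$ be bounded. Since $a(m)\le b_m^3$, we have $\sum_m(m+1)^2a(m)\le B^3$. By (F1), a covariance at lag $m$ is $O(a(m))$. So is a fourth cumulant with largest gap $m$. Indeed, after cutting as in Lemma 1, it equals the covariance of the two factors minus products that each contain a covariance across the cut. Thus (F4) applies, and
$$
E^*e^{\mathrm iv_n^*(f)}\to e^{-\sigma^2(f)/2}\quad\text{in }L^1.\tag{7}
$$
Both $\|v_n^*(\cdot)\|_2$ and $\sigma(\cdot)$ are seminorms bounded by $C\|\cdot\|_p$. By approximation, (7) extends to every $f\in L^p$. Together with (F2), it gives $w_n(f)\Rightarrow N(0,2\sigma^2(f))$.

*Step 3: the supremum.* Besides linearity, the proof of Lemma 2 used three properties of $v_n$. These were Lemma 1, the bound $v_n(f)\ge-\sqrt n\,Ef$ for $f\ge0$, and centered normal limits with variance at most $C\|f\|_p^2$. All three hold for $w_n$. Hence $v_n^*=w_n-v_n$, evaluated at $d_{kl,\theta}$, has the partition property under the joint law of data and resample.

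We now use the two-copy device of Hoeffding (1952); see also Bücher and Kojadinovic (2019). Let $v_n^{**}$ and $\hat S_n^{**}$ come from a second, conditionally independent resample. By (7),
$$
Ee^{\mathrm iv_n^*(f)+\mathrm iv_n^{**}(f')}\to e^{-\sigma^2(f)/2-\sigma^2(f')/2}\qquad\text{for all }f,f'\in L^p.
$$
By (F3), the two bootstrap processes converge jointly to independent copies of $g$. So $(\hat S_n^*,\hat S_n^{**})$ converges in law to two independent copies of $G$.

At a continuity point $\omega$ of $H$, the first two moments of $P^*(\hat S_n^*\le\omega)$ therefore tend to $H(\omega)$ and $H(\omega)^2$. Hence $P^*(\hat S_n^*\le\omega)\to H(\omega)$ in probability. The same holds for $\hat H_M(\omega)$, which has this conditional mean and has conditional variance at most $1/M$.

*Step 4: the test.* By Step 3 the critical value is $O_p(1)$. If $S>0$, then (6), which does not use Assumption 3, shows that the rejection probability tends to one.

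Now let $H$ be continuous. By monotonicity, both convergences at the end of Step 3 are uniform in $\omega$. By Lemma 3, $P(\tilde S_n\le\omega)\to H(\omega)$ uniformly as well, which proves the displayed claim of the theorem.

If moreover $D=0$ on $\mathcal P\times\Theta$, then $\hat S_n=\tilde S_n\Rightarrow G$. So $\hat H_M(\hat S_n)=H(\hat S_n)+o_p(1)$ converges in law to the uniform distribution on $[0,1]$. The test rejects exactly when $\hat H_M(\hat S_n)\ge1-\gamma$, and the probability of this event tends to $\gamma$. ∎
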